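# The limits of regularity preservation by the $H^1$-projection onto box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the projected gradient method of Hintermüller, Rautenberg, Wu and Langer for selecting total variation weights uses that, on convex domains, the $H^1$-projection onto constant pointwise bounds preserves $H^2$-regularity with Neumann conditions. We determine how far this property extends. On a rectangular domain of dimension at least two, the projection is bounded in the Neumann Sobolev norm of order $s>0$ if and only if $1\le s<5/2$, and its best constant grows exactly like $(5/2-s)^{-1}$. On such domains we also settle the Besov endpoint for every $1<p<\infty$. On every bounded Lipschitz domain, $W^{\sigma,p}$-regularity of the Neumann Laplacian is preserved for $0<\sigma<1/p$. Nevertheless, there is a convex planar domain on which the projection of a smooth function lies in no $H^s$ with $s>2$.

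*Key words.* Bilateral obstacle problem, metric projection, Besov regularity, counterexamples, projected gradient method.

## 1. Introduction

In [14], a spatially varying total variation weight is computed by the iteration
$$\alpha_{n+1}=P\big(\alpha_n-\tau_n\nabla\hat J(\alpha_n)\big),\qquad P\omega:=\operatorname*{arg\,min}_{\alpha\in\mathcal A}|\alpha-\omega|_{H^1(\Omega)}, \tag{1.1}$$
where $\hat J$ is a reduced bilevel objective and
$$\mathcal A:=\{\alpha\in H^1(\Omega): a\le\alpha\le b\text{ a.e.}\}.$$
Here $0<a<b<\infty$ are constants and $\Omega\subset\mathbb R^\ell$ is a bounded Lipschitz domain. Let $L$ be the Neumann realization of $-\Delta+I$ in $L^2(\Omega)$. For convex $\Omega$, its domain $D(L)$ consists of the $H^2$-functions with vanishing normal derivative, and [14, Cor. 2.2] shows that $P$ maps $D(L)$ into itself. In imaging dimensions this keeps the weights continuous, as the underlying duality theory requires.

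We ask which other degrees of regularity $P$ preserves. By a *box* we mean a product of bounded intervals. Functions on a box are identified with their even periodic extensions, and are called smooth if these extensions are. For periodic functions, $|\cdot|_p$ is the $L^p$-norm over a period, and
$$m_p(f;t):=\sup_{|h|\le t}|f(\cdot+h)-f|_p .$$
For $0<\sigma<1$, the space $B^\sigma_{p,q}$ consists of all $f\in L^p$ for which $2^{j\sigma}m_p(f;2^{-j})$, $j\ge0$, is $q$-summable. Recall that $W^{\sigma,p}=B^\sigma_{p,p}$. Throughout, $1<p<\infty$ and $p'=p/(p-1)$.

On a box we put $\|\omega\|_s:=|L^{s/2}\omega|_{L^2(\Omega)}$. For $2\le s<3$, this is finite exactly when $\omega\in H^s(\Omega)$ and $\partial\omega/\partial\nu=0$. Define
$$\kappa(s):=\sup\Big\{\frac{\|P\omega\|_s}{1+\|\omega\|_s}:\ \omega\in D(L),\ \|\omega\|_s<\infty\Big\}.$$
For boxes with $\ell\ge2$ and for $s>0$, we prove
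$$\kappa(s)<\infty\iff 1\le s<\tfrac52,\qquad\qquad \kappa(s)\asymp\big(\tfrac52-s\big)^{-1}\quad\text{as }s\uparrow\tfrac52 . \tag{1.2}$$
At the endpoint, again on boxes and for $1\le q,\tilde q\le\infty$, the implication
$$L\omega\in B^{1/p}_{p,q}\ \Longrightarrow\ LP\omega\in B^{1/p}_{p,\tilde q} \tag{1.3}$$
holds for all $\omega\in D(L)$ if and only if $q=1$ and $\tilde q=\infty$.

Section 2 proves the upper bounds, including a version for Lipschitz domains. Section 3 constructs the matching examples and shows that, over the class of all convex domains, the space $H^2$ in [14] cannot be replaced by any $H^s$ with $s>2$. Section 4 transfers these results to the iteration (1.1).

We end the introduction with related work. The $H^2$-theory goes back to Brézis [4], and it is also used in later bilevel methods such as [16]. It is classical that second derivatives of solutions of obstacle problems can jump, so the failure of $H^{5/2}$-regularity is not new. For smooth obstacles and right-hand sides in $BV\cap L^\infty$, regularity of every order below $2+1/p$ is due to Brézis [3] and Brézis and Kinderlehrer [5]. These theorems assume a full derivative of the right-hand side, and therefore do not show that a space is preserved. Fractional differentiability results such as [10, 12] concern orders up to two, while [1, 11] study the structure of the free boundary for rough, nondegenerate data.

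The closest analogue of (1.2) concerns the $L^2$-projection, that is, truncation. By Bourdaud and Meyer [2] and Oswald [15], it preserves $B^s_{p,q}$ for $0<s<1+1/p$. Truncation can be studied along lines, whereas $P$ is nonlocal. To our knowledge, the preservation of $H^s$ for $2<s<5/2$, the rate in (1.2) and the characterization of (1.3) are new.

## 2. A translation estimate and its consequences for the projection

Given $g\in L^2_{\rm loc}$, we say that $u\in H^2_{\rm loc}(O)$ solves the obstacle problem in an open set $O$ if
$$a\le u\le b,\qquad \mu:=g-\Delta u\ \text{ satisfies }\ \mu\le0\text{ a.e. on }\{u>a\},\quad \mu\ge0\text{ a.e. on }\{u<b\}. \tag{2.1}$$
Since $\Delta u=0$ a.e. on each level set of $u$,
$$\Delta u=g\,\chi_{\{a<u<b\}},\qquad \mu=g\,\chi_{\{u\in\{a,b\}\}}. \tag{2.2}$$
In the following theorem, $a<b$ are arbitrary real numbers, and $g$ may be unbounded and change sign. Integrals without a specified domain extend over one period.

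**Theorem 2.1.** *Let $O\subset\mathbb R^\ell$, $g\in L^2_{\rm loc}\cap L^p_{\rm loc}(\mathbb R^\ell)$ and a solution $u$ of (2.1) in $O$ be periodic with respect to a common rectangular lattice. Put $d:=\operatorname{dist}(\cdot,\mathbb R^\ell\setminus O)$, with $d=\infty$ if $O=\mathbb R^\ell$. There are constants $K$, $C$ and $r_0\le\frac12$, depending only on $\ell$, $p$ and the lattice, such that, with $r_j:=2^{-j}r_0$ and*
$$\beta_r:=r^{-1/p}m_p(g;r),\qquad T_r:=\frac1r\int |g|^p\chi_{\{0<d<15Kr\}},$$
*we have for all $J\ge0$*
$$m_p(\chi_O\Delta u;r_J)\le C\,r_J^{1/p}\Big(|g|_p+\sum_{j=0}^J\big(\beta_{r_j}+T_{r_j}^{1/p}\big)\Big). \tag{2.3}$$

For constant $g$, the function $|\nabla u|$ is subharmonic, and its Laplacian controls the size of the free boundary. This is closely related to the measure estimates in [5, 7]. We shall use it at every scale, with $g$ replaced by its local average, and arrange the errors so that they add up across scales instead of multiplying.

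Write $\langle v\rangle_r(x)$ for the mean of $v$ over $B_r(x)$. With $\vartheta(y):=(1+|y|)^{-\ell-p-1}$, set
$$o_r(x):=\Big(\iint_{\mathbb R^\ell\times\mathbb R^\ell}|g(x+ry)-g(x+rz)|^p\,\vartheta(y)\vartheta(z)\,dy\,dz\Big)^{1/p}.$$
Since $m_p(g;tr)\le(1+t)m_p(g;r)$,
$$|o_r|_p\le Cr^{1/p}\beta_r. \tag{2.4}$$
If $|x-x'|\le Rr$ and $r/R\le r'\le Rr$, then comparison of the weights and Jensen's inequality give
$$o_{r'}(x')+\big|\langle g\rangle_{r'}(x')-\langle g\rangle_r(x)\big|+\big\langle|g-\langle g\rangle_r(x)|^p\big\rangle_{r'}(x')^{1/p}\le C(R)\,o_r(x). \tag{2.5}$$

Let $\varphi_r$ be the infinite convolution of the normalized characteristic functions of $B_{r/2},B_{r/4},\dots$. It is a smooth radial probability density supported in $\overline B_r$, with $\varphi_r=r^{-\ell}\varphi_1(\cdot/r)$ and $\varphi_{2r}=\langle\varphi_r\rangle_r$. On $\{d>r\}$ define the continuous functions
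$$N_r:=(\Delta\varphi_r)*|\nabla u|,\qquad Y_r:=\langle u\rangle_r-r^2\langle g\rangle_r .$$
Then $N_{2r}=\langle N_r\rangle_r$. The set where $Y_r\in\{a,b\}$ will serve as the free boundary at scale $r$.

**Lemma 2.2.** *There are $K\ge3$ and $\eta,c,C>0$, depending only on $\ell$ and $p$, such that the following holds whenever $d(x)>5Kr$.*

(i) *$N_r(x)\ge-Co_r(x)/r$.*

(ii) *If $Y_r$ takes a value in $\{a,b\}$ in $B_{Kr}(x)$, then $|N_r(x)|\le C(|\langle g\rangle_r(x)|+o_r(x))/r$.*

(iii) *If it does not, then $\inf_{\xi\in\mathbb R}\langle|\Delta u-\xi|^p\rangle_r(x)\le Co_r(x)^p$.*

(iv) *If $Y_r(x)\in\{a,b\}$ and $o_r(x)<\eta|\langle g\rangle_r(x)|$, then $Y_{2r}$ takes a value in $\{a,b\}$ in $B_{(K-1)r}(x)$, and*
$$\int_{B_{Kr}(x)}N_r\ge c\,|\langle g\rangle_r(x)|\,r^{\ell-1}.$$

*Proof.* Passing to $r^{-2}u(x+r\,\cdot)$, we assume $x=0$ and $r=1$. Write $o:=o_1(0)$ and $B:=B_{5K}$. The number $K=K(\ell)\ge5\sqrt\ell+2$ is fixed in Step 5, and $\eta\le1$ is chosen after it.

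*Step 1: Comparison.* For $\tilde g\in L^2(B)$, let $w$ minimize $\int_B\frac12|\nabla w|^2+\tilde gw$ over $u+H^1_0(B)$ subject to $a\le w\le b$. The usual penalization argument [4] gives $\Delta w\in L^2(B)$, so $w$ solves (2.1) with datum $\tilde g$ and a multiplier $\tilde\mu$. We recall the $L^1$-contraction property (cf. [6]):
$$|\mu-\tilde\mu|_{L^1(B)}\le|g-\tilde g|_{L^1(B)},\qquad |\Delta(u-w)|_{L^1(B)}+|u-w|_{W^{1,1}(B)}\le C|g-\tilde g|_{L^1(B)}. \tag{2.6}$$
Indeed, $-\Delta(u-w)=(\mu-\tilde\mu)-(g-\tilde g)$, and $(\mu-\tilde\mu)(u-w)\le0$. Testing with Lipschitz approximations of $\operatorname{sign}(u-w)$ gives the first inequality with both integrals restricted to $\{u\ne w\}$. On $\{u=w\}$ we have $\mu-\tilde\mu=g-\tilde g$ a.e. The second inequality follows from the first and the $L^1$-estimate for the Dirichlet problem.

*Step 2: Proof of (i) and (ii).* Let $v$ be the comparison function for the constant datum $\langle g\rangle_1(0)$. Its Laplacian is bounded, so $v\in C^1(B)$. On the open set $\{\nabla v\neq0\}$ we have $a<v<b$, and $\nabla v$ is harmonic there. Hence $|\nabla v|$ is subharmonic in $B$. For $H:=\varphi_1*|\nabla v|$, (2.5) and (2.6) yield
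$$\Delta H\ge0,\qquad |N_1-\Delta H|\le Co\qquad\text{in }B_{2K}. \tag{2.7}$$
This proves (i).

For (ii) we use two standard facts, valid for balls with any common centre:
$$\frac{d}{d\rho}\langle w\rangle_\rho(0)=\frac1{2\rho|B_\rho|}\int_{B_\rho}(\rho^2-|y|^2)\Delta w\,dy,\qquad |\nabla w|_{L^1(B_2)}\le C(\ell)\big(|w|_{L^1(B_3)}+|\Delta w|_{L^1(B_3)}\big). \tag{2.8}$$
Suppose $Y_1(y)=a$ with $|y|<K$; the other case is symmetric. Then $w:=u-a\ge0$ satisfies $\langle w\rangle_1(y)=\langle g\rangle_1(y)$ and $|\Delta w|\le|g|$. The first formula in (2.8) bounds $\langle w\rangle_{2K}(y)$ by $C(|\langle g\rangle_1(0)|+o)$. The second then gives the same bound for $|\nabla u|_{L^1(B_2)}$, and hence for $|N_1(0)|$.

*Step 3: Almost constant data.* If $o\ge\eta|\langle g\rangle_1(0)|$, then (iii) holds with $\xi=0$ by (2.2), and (iv) is void. Assume the opposite. We multiply $u$, $g$ and the bounds by a nonzero constant, exchanging the bounds if it is negative, and then add a constant to $u$ and the bounds. In this way we arrange
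$$\langle g\rangle_1(0)=1,\qquad a=0,\qquad o<\eta.$$
Let $z$ be the comparison function for $\tilde g:=\min(\max(g,\frac12),\frac32)$. As $|g-\tilde g|\le2^{p-1}|g-1|^p$,
$$|g-\tilde g|_{L^1(B)}\le Co^p. \tag{2.9}$$

Let $w$ be either $v$ or $z$. Its datum is positive, so $\{w=b\}$ is a null set by (2.1) and (2.2). Thus $w\in C^1(B)$ and $\frac12\chi_{\{w>0\}}\le\Delta w\le\frac32$. For $\overline B_\rho(y)\subset B$ it follows that
$$w(y)\le\langle w\rangle_\rho(y)\le w(y)+\frac{\rho^2}4,\qquad\quad w(y)>0\ \Longrightarrow\ \max_{\partial B_\rho(y)}w\ge w(y)+\frac{\rho^2}{4\ell}. \tag{2.10}$$
The implication is the nondegeneracy property [7], obtained from the maximum principle for $w-|\cdot-y|^2/(4\ell)$ on $\{w>0\}\cap B_\rho(y)$. For small $\eta$, (2.5), (2.6) and (2.9) also give
$$\big|Y_\rho-(\langle w\rangle_\rho-\rho^2)\big|\le\tfrac14\qquad\text{in }B_{2K},\quad\rho\in\{1,2\}. \tag{2.11}$$

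*Step 4: Proof of (iii).* By assumption, $Y_1$ has constant sign in $B_K$.

If $Y_1>0$, then (2.10) and (2.11) give $z\ge\frac12$ in $B_1$. So $\tilde\mu=0$ there, and $|\mu|_{L^1(B_1)}\le Co^p$ by (2.6) and (2.9).

If $Y_1<0$, then $z\le\frac54$ in $B_K$. Nondegeneracy with $\rho=5\sqrt\ell$ forces $z=0$ in $B_1$, whence $|\Delta u|_{L^1(B_1)}\le Co^p$.

By (2.2), both $\psi=\mu$ and $\psi=\Delta u$ equal $0$ or $g$ at almost every point. Therefore
$$|\psi|^p\le2^{p-1}|\psi|+2^p|g-1|^p.$$
This gives (iii), with $\xi=1$ in the first case and $\xi=0$ in the second.

*Step 5: Proof of (iv).* Since $Y_1(0)\le b-1$, we have $Y_1(0)=0$. Then (2.10) and (2.11) give $\frac12\le v(0)\le\frac54$, and so $Y_2(0)\le\frac54+1-4+\frac14<0$. By nondegeneracy there is a point $y$ with $|y|=5\sqrt\ell$ and $v(y)\ge\frac{25}4$, where $Y_2(y)>0$. Thus $Y_2$ vanishes somewhere in $B_{K-1}$.

Next, $\langle v\rangle_3(0)\le\frac72$ and (2.8) imply $\langle H\rangle_1(0)\le C_0$, where $C_0$ depends only on $\ell$. Nondegeneracy with $\rho=K/2$ provides $y\in\overline B_{K/2}$ with $|\nabla v(y)|\ge K/(8\ell)$. By subharmonicity,
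$$\langle H\rangle_K(0)\ge2^{-\ell}\langle H\rangle_{K/2}(y)\ge2^{-\ell}|\nabla v(y)|\ge 2^{-\ell}K/(8\ell).$$
Fix $K$ so large that the right-hand side exceeds $C_0+1$. Integrating the first formula in (2.8) from $1$ to $K$, and using $\Delta H\ge0$, we find $\int_{B_K}\Delta H\ge c(\ell)>0$. For small $\eta$, (2.7) completes the proof. □

*Proof of Theorem 2.1.* Choose $r_0\le\frac12$ such that $10Kr_0$ is smaller than every period. For $r\le r_0$ let
$$\Gamma_r:=\{x: d(x)>6Kr,\ Y_r(x)\in\{a,b\}\},\qquad A_r:=\{x:\operatorname{dist}(x,\Gamma_r)<Kr\},$$
and define
$$W_r:=|\langle g\rangle_r|^{p-1}\chi_{A_r},\qquad M_r:=\frac1r\int|\langle g\rangle_r|^p\chi_{A_r},\qquad \Psi_r:=\int W_rN_r .$$
Lemma 2.2 applies at all points of $A_r$. By Hölder's inequality and (2.4),
$$\frac1r\int W_r\,o_r\le C\beta_rM_r^{1/p'}. \tag{2.12}$$

Call $x$ *good* if $|\langle g\rangle_r(x)|>\Lambda o_r(x)$. By (2.5), we can fix $\Lambda$ so large that, for good $x$, two properties hold throughout $B_{Kr}(x)$. First, $o_r<\eta|\langle g\rangle_r|$. Second, both $\langle g\rangle_r$ and $\langle g\rangle_{2r}$ differ from $\langle g\rangle_r(x)$ by at most $\frac12|\langle g\rangle_r(x)|$.

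*Step 1: $\Psi_r$ controls $M_r$.* Working on the torus, take a maximal $2Kr$-separated set $\{y_i\}\subset\Gamma_r$. The balls $B^i:=B_{Kr}(y_i)$ are disjoint subsets of $A_r$, and their triples cover $A_r$. Hence
$$M_r\le C\sum_ir^{\ell-1}\big(|\langle g\rangle_r(y_i)|+o_r(y_i)\big)^p.$$
If $y_i$ is not good, its term is at most $Cr^{-1}\int_{B^i}o_r^p$. By Lemma 2.2(i), $\tilde N_r:=N_r+Co_r/r$ is nonnegative on $A_r$. If $y_i$ is good, Lemma 2.2(iv) therefore bounds its term by $C\int_{B^i}W_r\tilde N_r$. Summing and using (2.12), we obtain, for some $C_1>0$,
$$M_r\le C_1\Psi_r+C\big(\beta_rM_r^{1/p'}+\beta_r^p\big). \tag{2.13}$$

*Step 2: Change of scale.* Let $r\le r_0/2$. Since $N_{2r}=\langle N_r\rangle_r$,
$$\Psi_r-\Psi_{2r}=\int DN_r,\qquad D:=W_r-\langle W_{2r}\rangle_r,$$
and $D$ vanishes outside $\{d>5Kr\}$.

Off $A_r$ we have $D\le0$, so Lemma 2.2(i) gives $DN_r\le C\langle W_{2r}\rangle_r\,o_r/r$. As in (2.12), this contributes at most $C\beta_rM_{2r}^{1/p'}$.

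On $A_r$, Lemma 2.2(ii) and (2.5) give $|DN_r|\le C(|\langle g\rangle_r|+o_r)^p/r$. Thus the points of $A_r$ which are not good, or which satisfy $d\le14Kr$, contribute at most $C(\beta_r^p+T_r)$.

It remains to consider good points $x\in A_r$ with $d(x)>14Kr$. Apply Lemma 2.2(iv) at a point of $\Gamma_r\cap B_{Kr}(x)$. This yields $y$ with $|x-y|<(2K-1)r$ and $Y_{2r}(y)\in\{a,b\}$. As $d(y)>12Kr$, we have $y\in\Gamma_{2r}$, and so $B_r(x)\subset A_{2r}$. Consequently,
$$|D(x)|\le\sup_{x'\in B_r(x)}\Big||\langle g\rangle_r(x)|^{p-1}-|\langle g\rangle_{2r}(x')|^{p-1}\Big|\le C|\langle g\rangle_r(x)|^{p-2}o_r(x).$$
By Lemma 2.2(ii), $|DN_r|\le CW_ro_r/r$ at $x$. Altogether,
$$\Psi_r\le\Psi_{2r}+C\big(\beta_r(M_r^{1/p'}+M_{2r}^{1/p'})+\beta_r^p+T_r\big). \tag{2.14}$$

*Step 3: Summation.* Put
$$S:=|g|_p+\sum_{j\le J}\big(\beta_{r_j}+T_{r_j}^{1/p}\big),\qquad M:=\max_{j\le J}M_{r_j}<\infty .$$
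Lemma 2.2(ii) gives $\Psi_{r_0}\le C|g|_p^p$. The coefficient of $\Psi_{2r}$ in (2.14) is one, so summation and (2.13) yield $M\le C(S^p+SM^{1/p'})$. By Young's inequality, $M\le CS^p$.

*Step 4: Translations.* Let $F:=\chi_O\Delta u$ and $r:=r_J$. For $|h|\le r/2$, averaging $|F(\cdot+h)-F|^p$ over balls of radius $r/2$ shows that
$$|F(\cdot+h)-F|_p^p\le C\int\inf_{\xi\in\mathbb R}\langle|F-\xi|^p\rangle_r(x)\,dx.$$
If $x\notin A_r$ and $d(x)>7Kr$, the integrand is at most $Co_r(x)^p$ by Lemma 2.2(iii). At all other points we take $\xi=0$ and use $|F|\le|g|\chi_O$. The integral is then at most $Cr(\beta_r^p+M_r+T_r)\le CrS^p$. Since $m_p(F;r)\le2m_p(F;r/2)$, this proves (2.3). □

**Corollary 2.3.** *Let $\omega\in D(L)$ with $L\omega\in L^p(\Omega)$. The following estimates hold with constants independent of $\omega$.*

(i) *If $\Omega$ is a bounded Lipschitz domain and $0<\sigma<1/p$, then*
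$$|LP\omega|_{W^{\sigma,p}(\Omega)}\le C\big(1+|\omega|_{H^1(\Omega)}+|L\omega|_{W^{\sigma,p}(\Omega)}\big).$$

(ii) *If $\Omega$ is a box, then for $0<t\le1$*
$$m_p(LP\omega;t)\le Ct^{1/p}\Big(1+|\omega|_{H^1(\Omega)}+|L\omega|_p+\int_t^1\frac{m_p(L\omega;r)}{r^{1/p}}\frac{dr}r\Big). \tag{2.15}$$
*In particular, (1.3) holds for $q=1$ and $\tilde q=\infty$.*

(iii) *If $\Omega$ is a box, then $\kappa(s)<\infty$ for $1\le s<\frac52$, and $\kappa(s)\le C(\frac52-s)^{-1}$ for $\frac94\le s<\frac52$.*

*Proof.* Let $u:=P\omega$. The $L^2$-bound for the penalty term in the proof of [14, Thm. 2.1] does not use convexity, and it shows that $u\in D(L)$. The inequality $(Lu-L\omega,v-u)_{L^2}\ge0$ for $v\in\mathcal A$ then says that $u$ solves (2.1) with $g:=u-L\omega$.

Since $a\le u\le b$ and $|u|_{H^1}\le C+|\omega|_{H^1}$, a bounded $H^1$-extension of $u$ satisfies
$$m_p(u;t)\le C(1+|\omega|_{H^1})\,t^{\min(1,2/p)}.$$
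The exponent exceeds $1/p$. Hence the term $u$, both in $g$ and in $Lu=u-\Delta u$, is absorbed by the stated bounds.

On a box, even reflection gives a periodic solution in $O=\mathbb R^\ell$. Then $T_r=0$, and (ii) follows from (2.3).

For (i), place $\overline\Omega$ inside a period cell, let $O$ be the union of the translates of $\Omega$, and extend $g$ periodically, by zero outside $O$. For $\sigma<1/p$, extension by zero is bounded on $W^{\sigma,p}(\Omega)$, and Hardy's inequality $\int_\Omega|g|^pd^{-\sigma p}\le C|g|^p_{W^{\sigma,p}(\Omega)}$ holds [13, §1.4.4]. With $\varepsilon:=1/p-\sigma$, the numbers $e_j:=r_j^{\varepsilon}(\beta_{r_j}+T_{r_j}^{1/p})$ therefore satisfy $\sum e_j^p\le C|g|^p_{W^{\sigma,p}(\Omega)}$. By (2.3),
$$r_J^{-\sigma}m_p(\chi_O\Delta u;r_J)\le C\Big(r_J^\varepsilon|g|_p+\sum_{j\le J}2^{-\varepsilon(J-j)}e_j\Big).$$
Young's inequality for sequences proves (i).

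On a box the same computation, with $p=2$ and $T_r=0$, gives the constant $C/\varepsilon$. The norm $\|\cdot\|_\sigma$ is equivalent to that of $B^\sigma_{2,2}$, uniformly for $\sigma\in[\frac14,\frac12]$. This proves (iii) for $s\ge\frac94$.

The remaining exponents follow by nonlinear interpolation [18]. Let $\mathcal K(t,\omega):=\inf_{\omega'}(\|\omega-\omega'\|_1+t\|\omega'\|_{9/4})$. As $P$ is nonexpansive in $H^1$, we have $\kappa(1)<\infty$ and $\mathcal K(t,P\omega)\le C(\mathcal K(t,\omega)+t)$. For $s=1+\frac54\theta$ with $0<\theta<1$, it remains to use $\|\omega\|_s^2\asymp\|\omega\|_1^2+\int_0^1t^{-2\theta-1}\mathcal K(t,\omega)^2\,dt$. □

## 3. Examples and lower bounds

In each example we prescribe the projection and its multiplier, and recover the datum from them. If $u\in\mathcal A$, and $\mu\in L^2(\Omega)$ satisfies $\mu\le0$ on $\{u>a\}$ and $\mu\ge0$ on $\{u<b\}$, then
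$$P(u-L^{-1}\mu)=u. \tag{3.1}$$
Indeed, $(L^{-1}\mu,v-u)_{H^1}=\int_\Omega\mu(v-u)\ge0$ for all $v\in\mathcal A$.

### 3.1. The upper endpoint

The next theorem shows that the integral in (2.15) is attained for every slowly varying critical modulus.

**Theorem 3.1.** *Let $\Omega$ be a box.*

(i) *Let $\beta_j>0$ with $\beta_{j+1}/\beta_j\to1$. There is $\omega\in D(L)$ such that, for every $p$ and all large $J$,*
$$m_p(L\omega;2^{-J})\le C2^{-J/p}\beta_J,\qquad m_p(LP\omega;2^{-J})\ge c\,2^{-J/p}\sum_{j=1}^J\beta_j,$$
*with $c,C>0$ independent of $J$. In particular, (1.3) fails whenever $q>1$.*

(ii) *$\kappa(s)\ge c(\frac52-s)^{-1}$ for $\frac94\le s<\frac52$.*

(iii) *There is a smooth $\omega$ with $LP\omega\notin B^{1/p}_{p,\tilde q}$ for every $p$ and every $\tilde q<\infty$. In particular, $\kappa(s)=\infty$ for $s\ge\frac52$.*

Part (iii) is the classical obstruction and is included for completeness. The proof shows that $P$ reproduces multiplication by the characteristic function of a half-space, an operator studied in [17]. The sums of bumps to which we apply it are standard test functions for critical Besov spaces.

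*Proof. Step 1: Cutting a prescribed function.* All functions below depend only on $x=x_1$, which we take to range over $(-l,l)$. Let $0\le\gamma\in L^2$ be supported in $[-l/2,l/2]$, with $|\gamma|_{L^1(-l,l)}\le(b-a)/\sinh l$. Set
$$U(x):=\int_0^x\sinh(x-y)\gamma(y)\,dy\quad(x>0),\qquad U(x):=0\quad(x\le0).$$
Take a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ for $x\le2l/3$ and to $0$ for $x\ge3l/4$. Then (3.1) applies to $u:=a+\zeta U$ and $\mu:=\gamma\chi_{\{x<0\}}$. Since $U''-U=\gamma\chi_{\{x>0\}}$, the function $\omega:=u-L^{-1}\mu\in D(L)$ satisfies
$$L\omega=R-\gamma,\qquad LP\omega=R-\gamma\chi_{\{x>0\}},\qquad R:=a-2\zeta'U'-\zeta''U. \tag{3.2}$$
The function $R$ is smooth, with $C^1$-norm bounded independently of $\gamma$. The Neumann Green function of an interval is bounded, so also
$$|\omega-a|_{L^\infty}\le C|\gamma|_{L^1}. \tag{3.3}$$
For smooth $\gamma$ with $\gamma(0)>0$, (3.2) gives $m_p(LP\omega;t)\ge ct^{1/p}$ for small $t$. This proves (iii).

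*Step 2: Accumulating scales at the free boundary.* Let $\psi\ge0$ be smooth, supported in $[-l/2,l/2]$ and equal to $1$ on $[-l/4,l/4]$. For a nonnegative sequence $(\beta_j)$ of subexponential growth put
$$\gamma(x):=\varepsilon_0\sum_{j\ge1}\beta_j\psi(2^jx),$$
with $\varepsilon_0>0$ small enough for Step 1. We have $m_p(\psi(2^j\cdot);2^{-J})\le C2^{-j/p}\min(1,2^{j-J})$. With $\theta:=\min(1/p,1/p')$, it follows that
$$2^{J/p}m_p(\gamma;2^{-J})\le C\varepsilon_0\sum_j2^{-\theta|J-j|}\beta_j. \tag{3.4}$$
Now let $h:=\min(1,l/4)2^{-J}$. The function $\gamma\chi_{\{x>0\}}$ vanishes on $(-h,0)$ and is at least $\varepsilon_0\sum_{j\le J}\beta_j$ on $(0,h)$. Translation by $h$ gives
$$2^{J/p}m_p(\gamma\chi_{\{x>0\}};2^{-J})\ge c\,\varepsilon_0\sum_{j\le J}\beta_j. \tag{3.5}$$

If $\beta_{j+1}/\beta_j\to1$, the right-hand side of (3.4) is $O(\beta_J)$. The contribution $2^{J/p}m_p(R;2^{-J})=O(2^{-J/p'})$ is negligible in both estimates. This proves the inequalities in (i). For $\beta_j=1/j$ we obtain $L\omega\in B^{1/p}_{p,q}$ for all $q>1$, while $LP\omega\notin B^{1/p}_{p,\infty}$.

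*Step 3: The best constant.* Let $\sigma:=s-2$ and $N:=\lfloor(\frac12-\sigma)^{-1}\rfloor$. Take $\beta_j=1$ for $j\le N$ and $\beta_j=0$ otherwise. Then $\varepsilon_0$ can be chosen independently of $N$. By (3.4) and Young's inequality, $\|\gamma\|_\sigma^2\le\|\gamma\|_{1/2}^2\le CN$. By (3.5),
$$\|\gamma\chi_{\{x>0\}}\|_\sigma^2\ge c\sum_{J=N}^{2N}2^{-(1-2\sigma)J}N^2\ge cN^3 .$$
Thus $\|\omega\|_s\le CN^{1/2}$ and $\|P\omega\|_s\ge cN^{3/2}-C$, which proves (ii) for large $N$. For bounded $N$, use $\omega\equiv b$. □

**Remark 3.1.** For each fixed smooth $\omega$, (2.15) gives $\|P\omega\|_s=O((\frac52-s)^{-1/2})$. The classical example therefore detects only the square root of the true growth of $\kappa(s)$.

### 3.2. The lower endpoint

Below the energy space, arbitrarily small data can have essentially any admissible projection. The mechanism, the influence of very small contact sets, is familiar from [8].

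**Theorem 3.2.** *Let $\Omega$ be a box with $\ell\ge2$, let $0<s<1$, and let $\alpha\in\mathcal A$ be a smooth function of $(x_1,x_2)$. There are smooth $\omega_k$ with*
$$\|\omega_k\|_s\to0,\qquad\|P\omega_k-\alpha\|_s\to0.$$
*Consequently, $\kappa(s)=\infty$.*

*Proof.* We use only functions of $(x_1,x_2)$ and may assume $\ell=2$. As $2-s>1$, the norm $\|\cdot\|_{2-s}$ controls a Hölder norm. Hence Dirac masses at interior points belong to the dual space, whose norm is $\|\cdot\|_{s-2}$, and they are limits there of their mollifications. Their span is dense, since a continuous function annihilated by all of them vanishes.

Given $\varepsilon>0$, choose a finite sum $\nu=\sum c_i\delta_{y_i}$, with distinct $y_i$, such that $\|\nu-L\alpha\|_{s-2}<\varepsilon$. Let $e_i:=a$ if $c_i>0$, and $e_i:=b$ otherwise. Take $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$. For small $t>0$ set
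$$\mu_t:=\sum_ic_i\varphi_t(\cdot-y_i),\qquad u_t:=\alpha+\sum_i\zeta\Big(\frac{\cdot-y_i}t\Big)(e_i-\alpha),\qquad\omega_t:=u_t-L^{-1}\mu_t.$$
By (3.1), $P\omega_t=u_t$. As $t\to0$, the difference $u_t-\alpha$ stays bounded in $H^1$ and tends to zero in $L^2$. Hence $\|u_t-\alpha\|_s\to0$, and
$$\lim_{t\to0}\|\omega_t\|_s=\|L\alpha-\nu\|_{s-2}<\varepsilon.$$
A diagonal choice gives the sequence. Finally, rapidly oscillating smooth $\alpha\in\mathcal A$ have arbitrarily large $\|\alpha\|_s$, so $\kappa(s)=\infty$. □

Corollary 2.3 and Theorems 3.1 and 3.2 together prove (1.2) and the assertion about (1.3).

### 3.3. General convex domains

On a box, Corollary 2.3 yields additional derivatives of $P\omega$ itself. On a general convex domain the gain for $LP\omega$ persists, but $P\omega$ may gain nothing. We use an idea that Costabel [9] applied to linear problems on $C^1$-domains: on a sufficiently irregular boundary, a regular tangential vector field must vanish.

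**Theorem 3.3.** *Let $\Omega\subset\mathbb R^2$ be a bounded convex domain whose corners are dense in $\partial\Omega$. There is $\omega\in C^\infty(\overline\Omega)$, constant near $\partial\Omega$, with $P\omega\notin C^1(\overline\Omega)$. In particular, $P\omega$ belongs to no $H^s(\Omega)$ with $s>2$ and to no $W^{2,p}(\Omega)$ with $p>2$.*

One such domain is $\{|x_2|+V(x_1)<V(0)+1\}$, where $V(t):=\sum_k2^{-k}|t-t_k|/(1+|t_k|)$ and $(t_k)$ enumerates $\mathbb Q$.

*Proof.* Choose $y\in\Omega$ with
$$e^{2y_1}\ne\int_\Omega e^{x_1}dx\Big/\int_\Omega e^{-x_1}dx. \tag{3.6}$$
Let $0\le\mu\in C_c^\infty(\Omega)$ be nonzero and radial about $y$. Then $v:=L^{-1}\mu$ is smooth in $\Omega$, and $0\le v\le\max\mu$.

Suppose that $v\in C^1(\overline\Omega)$. We have $\nabla v\cdot\nu=0$ a.e. on $\partial\Omega$. At a corner the normal has two linearly independent one-sided limits, so $\nabla v$ vanishes there. By density, $\nabla v=0$ on $\partial\Omega$, and $v$ equals a constant $v_0$ on $\partial\Omega$.

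The functions $h=e^{\pm x_1}$ satisfy $-\Delta h+h=0$, so they are $H^1$-orthogonal to $v-v_0\in H_0^1(\Omega)$. Therefore
$$\int_\Omega\mu h=(v,h)_{H^1}=v_0\int_\Omega h.$$
The left-hand side equals $ke^{\pm y_1}$, with the same $k>0$ for both signs. This contradicts (3.6), so $v\notin C^1(\overline\Omega)$.

Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\mu$. For small $\varepsilon>0$, the function $u:=a+\varepsilon(1-\zeta)v$ lies in $\mathcal A$. By (3.1), it is the projection of $\omega:=u-\varepsilon v=a-\varepsilon\zeta v$. □

**Remark 3.2.** The Hölder assertion in the preprint version of [14, Cor. 2.2] requires $\ell\le3$. For $\ell\ge4$ and $0\in\Omega$, take $\omega=\frac{a+b}2+\varepsilon\zeta\sin\log\log(1/|x|)$, with a cutoff $\zeta$ near the origin and small $\varepsilon>0$. This function belongs to $D(L)\cap\mathcal A$, so $P\omega=\omega$, and it is discontinuous. We have not used that assertion.

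## 4. Regularity of the projected gradient iterates

For the smoothed bilevel problem of [14], with positive regularization parameters, the gradient has the form
$$\nabla\hat J(\alpha)=\lambda\alpha+L^{-1}Q(\alpha),\qquad Q(\alpha)=\frac1\epsilon\sum_{i=1}^\ell\big(G_\delta''(-p_i-\alpha)-G''_\delta(p_i-\alpha)\big)q_i;$$
see [14, (1.6)]. Here $\mathbf p,\mathbf q\in H_0^1(\Omega)^\ell$ are the state and the adjoint state. The function $G_\delta''$ is bounded, Lipschitz, and zero on $(-\infty,0]$.

**Corollary 4.1.** *Let $\{\alpha_n\}$ be generated by [14, Algorithm 1], with Armijo constant $c\in(0,1)$ and first trial step $\tau$.*

(i) *Let $\ell\le3$ and $0<\sigma<\frac12$. If $L\alpha_0\in H^\sigma(\Omega)$, then $L\alpha_n\in H^\sigma(\Omega)$ for all $n$. On a box, $\alpha_n\in H^{2+\sigma}(\Omega)$ for all $n$.*

(ii) *Let the image datum be zero and $0<\tau\lambda<\min(1-a/b,\,2-2c)$. On a box there is a smooth $\alpha_0\in\mathcal A$ with $\alpha_1\notin H^{5/2}(\Omega)$. There is also $\alpha_0\in\mathcal A\cap D(L)\cap H^{5/2}(\Omega)$ with $L\alpha_1\notin B^{1/2}_{2,\infty}$. On a domain as in Theorem 3.3 there is a smooth $\alpha_0\in\mathcal A$, constant near $\partial\Omega$, with $\alpha_1\notin H^s(\Omega)$ for every $s>2$.*

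*Proof.* Each summand of $Q(\alpha)$ is the product of a function in $H^1\cap L^\infty$ and a function in $H^1\subset L^6$. Thus $Q(\alpha)\in W^{1,3/2}(\Omega)\subset H^{1/2}(\Omega)$, and (i) follows from Corollary 2.3(i) by induction.

For zero image datum, $\mathbf p=0$ and $Q=0$ on $\mathcal A$, and $\hat J(\alpha)$ equals $\frac\lambda2|\alpha|^2_{H^1}$ up to a constant. Put $\theta:=1-\tau\lambda$ and $e:=\alpha_0-P(\theta\alpha_0)$. The projection inequality gives $|e|_{H^1}^2\le\tau\lambda(\alpha_0,e)_{H^1}$. Hence
$$\hat J(\alpha_0)-\hat J(\alpha_0-e)\ge\big(1-\tfrac{\tau\lambda}2\big)\lambda(\alpha_0,e)_{H^1}\ge c\,(\nabla\hat J(\alpha_0),e)_{H^1}.$$
So the first trial step is accepted, and $\alpha_1=P(\theta\alpha_0)$.

Since $\theta a<a<\theta b$, the weight $\alpha_0:=\omega/\theta$ is admissible whenever $\omega$ is uniformly close to $a$. The data in Theorem 3.1(i), (iii) and Theorem 3.3 can be chosen in this way, by (3.3) and by taking $\varepsilon$ small, respectively. □

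## 5. Conclusion

Over the class of convex domains, the Sobolev exponent $2$ in the projection result of [14] is optimal. On the rectangular domains used in imaging, it can be raised to any $s<5/2$ and no further. There, estimate (2.15) and Theorem 3.1 identify the loss at the endpoint, and Theorem 3.2 excludes $0<s<1$.

We have treated constant bounds, as in the algorithm, and have proved the endpoint estimate only on boxes. Variable obstacles that may touch, the endpoint on other domains, and bounds in Corollary 4.1(i) that are uniform in $n$ are not settled here.
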